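# Matching Bounds on the Experiments Needed to Find Direct Causes under Information Equivalence in Linear Gaussian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When several sets of variables carry equivalent information about a target, observational data support many Markov boundaries, and experiments must decide which variables are direct causes. We determine, up to a constant factor and separately for each observational distribution, how many single-variable experiments this takes in acyclic linear Gaussian networks. We assume that the target is unconfounded and is not a function of the other variables, that each direct cause lies in some Markov boundary, and that distributions are known exactly. Other variables may have hidden common causes.

The answer is a number Ψ defined by the linear relations among the candidates. A randomized polynomial-time method is always correct, and it uses at most 4Ψ + 1 experiments in expectation when causal effects do not cancel. For the same distribution, every always-correct method needs at least Ψ on some such network. If m variables lie in some but not all Markov boundaries, and their covariance matrix has ν ≥ 1 zero eigenvalues, then ν ≤ Ψ ≤ ν(1 + ln(m/ν)). Deterministic methods need m experiments. Under further stated assumptions, we give bounds for direct effects, analytic nonlinear mechanisms, and nearly equivalent variables.

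**Keywords:** causality, experimental design, local causal pathway discovery, information equivalence, randomized algorithms

## 1. Introduction

Finding the direct causes of a variable is a basic step in designing interventions. Observational data are cheap and can narrow the search to a Markov boundary, a minimal set that carries all available information about the target. However, deterministic relations can produce exponentially many Markov boundaries (Lemeire, 2007; Statnikov et al., 2013). Experiments are then used to separate true causes from their statistical substitutes.

Statnikov et al. (2015) posed the problem of doing this with as few single-variable experiments as possible. Their method, ODLP, takes the union of the data-consistent pathways as its candidates and chooses manipulations by a heuristic. In the worst case it manipulates the target and every candidate. They left open how many experiments the problem requires.

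The present work answers this question for direct causes in acyclic linear Gaussian networks, under the assumptions of Section 2. We have three objectives. The first is *a bound for the distribution at hand*, so that difficult distributions do not excuse waste on easy ones. The second is *one efficient method that meets this bound for every distribution*. The third is *correctness when effects cancel or when non-target variables are confounded*, including for causes that act both directly and indirectly.

We show that the optimal expected number of experiments, in the worst case over networks without cancellation, lies between Ψ and 4Ψ + 1. For clusters of interchangeable variables, this means that the worst-case count of ODLP can barely be improved. For equivalences between large sets, the saving can be exponential. For example, take 1,000 candidates tied by one balance constraint. Every deterministic method needs 1,000 experiments in the worst case, while the new method needs fewer than 16 in expectation.

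Section 2 gives the definitions. Section 3 reviews prior methods, and Section 4 presents the new ones. Section 5 gives the lower bounds and two extensions. Section 6 discusses limitations. Proofs are in the appendices.

## 2. Background and Theory

This section defines the networks, the experiments, and the quantity Ψ.

### 2.1 Notation and Key Definitions

Variables are identified with their indices in a finite set $V$, which contains the target $T$. We write $e_j$ for a coordinate vector and $H(\ell)=1+\frac12+\dots+\frac1\ell$, with $H(0)=0$. The support of a space of vectors is the union of their supports.

**Definition of network:** A network is a system $X=BX+\varepsilon$ whose graph is acyclic, where $j$ is a direct cause of $i$ if $B_{ij}\ne0$. The noise $\varepsilon$ is centered Gaussian with an arbitrary covariance matrix. Zero variances represent deterministic mechanisms, and correlations represent hidden common causes. A variable is *unconfounded* if its noise is independent of the other noises.

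Let $\Sigma$ be the covariance matrix of $X$, and let $\sigma_j^2=\operatorname{Var}\varepsilon_j$. Let $r_j$ be row $j$ of $I-B$, and let $v_j$ be column $j$ of $M=(I-B)^{-1}$. Then $v_j(j)=1$, and $r_i\cdot v_j=0$ for $i\ne j$.

**Definition of experiment:** Manipulating $j$ replaces its equation by $X_j=\xi$, where $\xi$ is independent standard Gaussian noise.

The manipulated system has the solution $X+(\xi-X_j)v_j$. Its distribution depends only on $\Sigma$ and $v_j$, and regression on $\xi$ recovers $v_j$. Thus an experiment reveals exactly the vector $v_j$ of total effects. We say that $l$ *responds to* $j$ if $v_j(l)\ne0$.

**Definition of transitive network:** A network is transitive if, whenever $j$ responds to $i$ and $l$ responds to $j$, also $l$ responds to $i$.

This is the sense in which we say that effects do not cancel. It holds when every variable responds to all its ancestors, and hence for almost all coefficients on any graph.

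**Definition of method:** A method receives $\Sigma$, chooses experiments adaptively and possibly at random, and returns the direct causes of $T$. Its *cost* is the number of variables it manipulates.

Except in Theorem 5, we assume that $\Sigma$ and the experimental results are known exactly.

### 2.2 Multiplicity of Markov Boundaries

Throughout, $T$ is not a function of the other variables. Let $p=E[T\mid V\setminus\{T\}]$. In a Gaussian distribution, a Markov boundary is a minimal set of non-target variables whose linear span contains $p$.

**Definition of candidates:** The candidate set $C$ is the union of all Markov boundaries of $T$.

The boundaries need not be enumerated. Each one, together with $p$, is a circuit of the linear matroid formed by $p$ and the non-target variables. Hence $C\cup\{p\}$ is a connected component of that matroid. Components can be computed in polynomial time from the fundamental circuits of one basis (Oxley, 2011, Chapter 4).

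**Definition of admissible network:** A network is admissible if $T$ is unconfounded and all its direct causes are candidates. A method is *always correct* if it errs with probability zero on every admissible network with the given $\Sigma$.

**Definition of relation:** A relation is a vector $a$ with $a\cdot X=0$ almost surely. Let $N$ be the space of relations supported in $C$, and let $\nu=\dim N$. Variables in the support of $N$ are *tied*, and $m$ is their number.

The tied variables are exactly those in some but not all Markov boundaries. A tied variable can be removed from $C$ without changing its span. An untied candidate has the same nonzero coefficient in every representation of $p$ on $C$.

For a space $L$ of vectors and a set $A$ of coordinates, let $L[A]$ be the subspace of vectors supported in $A$. Let $L|A$ be the space of restrictions to $A$ of all vectors in $L$.

**Definition of ears and Ψ:** Order the coordinates, and let $U_t$ be the support of $L[\text{first } t \text{ coordinates}]$. The nonempty sets $U_t\setminus U_{t-1}$ are the *ears* of the ordering. Put

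$$\Psi(L)=\max_{\text{orderings}}\ \sum_{\text{ears }E}H(|E|),\qquad \Psi=\Psi(N).$$

An ear consists of the variables that first become tied when a new relation is completed. There are $\dim L$ ears, and they partition the support of $L$. Since $1\le H(\ell)\le1+\ln\ell$, concavity gives, for $\nu\ge1$,

$$\nu\le\Psi\le\nu\bigl(1+\ln(m/\nu)\bigr).\tag{1}$$

One relation on $m$ variables gives $\Psi=H(m)$. Five linearly independent clusters of proportional variables, with the sizes 6, 5, 6, 3, 3 of Figure 1 in Statnikov et al. (2015), give $m=23$, $\nu=18$, and $\Psi=20.5$.

## 3. Prior Methods and Variants

### 3.1 Methods for Information Equivalence

TIE* enumerates Markov boundaries (Statnikov et al., 2013), and ODLP adds experiments to it. Neither comes with a lower bound on experiments for general distributions. Li et al. (2024) treat deterministic relations with score-based search on observational data.

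### 3.2 Methods That Minimize Experiments

Under faithfulness and causal sufficiency, Eberhardt et al. (2005) give worst-case counts for learning a whole network. Hu et al. (2014) show that randomization reduces such counts. Choo et al. (2022) come within a logarithmic factor of the number of experiments needed to verify a given graph. Faithfulness excludes the multiplicity studied here.

Hyttinen et al. (2012) identify linear networks without faithfulness by solving linear equations in total effects, as we also do. With single-variable experiments, their identification condition requires manipulating every variable. Mazaheri et al. (2026) relax faithfulness and use $O(|V|^2)$ experiments, which may involve several variables.

The closest algorithm is that of Konobeev et al. (2023). It finds a single parent by manipulating random candidates and discarding variables according to the descendant sets it observes. They give an exact expected cost and a matching lower bound in their setting. For several parents, their method holds earlier parents fixed in later experiments. It does not use relations among the variables.

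Our method shares their random choice of a pivot, which goes back to Hoare (1961). Ear decompositions of matroids were studied by Coullard and Hellerstein (1996), and our lower bound uses the averaging principle of Yao (1977). The new ingredients are the recursion on relation spaces and the proof that harmonic ear lengths determine the optimal cost.

## 4. New Methods

We first describe a procedure that breaks every relation in a given space. We then use it to find the local causal pathway.

### 4.1 Algorithm RESOLVE

> **Algorithm RESOLVE($L$)**
>
> 1. If $L=\{0\}$, stop. Otherwise let $S$ be the support of $L$.
> 2. Choose $q\in S$ uniformly at random and manipulate it.
> 3. Split $S\setminus\{q\}$ into the set $R$ of variables that respond to $q$ and the set $A$ of those that do not.
> 4. Run RESOLVE($L[A]$) and RESOLVE($L|R$).

**Theoretical analysis of the algorithm:** The following two lemmas are proved in Appendix A.

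**Lemma 1** *In a transitive network, for every nonzero $a\in L$, RESOLVE($L$) manipulates some $q$ in the support of $a$ to which no other variable in that support responds. In particular, $a\cdot v_q\ne0$.*

**Lemma 2** *In any network, and for $L\neq\{0\}$, the expected cost of RESOLVE($L$) is at most $2(\Psi(L)+\dim L-1)<4\Psi(L)$.*

The procedure never computes Ψ. It is also useful beyond a single target. Apply it to all relations on $V$ in a transitive network. By Lemma 1, the matrix $\Sigma+\sum_q v_qv_q^{\top}$, summed over the manipulated variables, is nonsingular. This is the covariance matrix of the same network with independent noise added at those variables. In that distribution every variable has a unique Markov boundary.

### 4.2 Algorithm RLP

> **Algorithm RLP (Randomized Local Pathway discovery)**
>
> 1. Compute $C$ and $N$ from $\Sigma$.
> 2. Manipulate $T$. Let $C_1$ be the candidates that respond, and let $C_0=C\setminus C_1$.
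>
> *Identify direct causes*
>
> 3. Run RESOLVE($N[C_0]$).
> 4. Among the least-squares coefficient vectors $\beta$ of $T$ on $C_0$, find one with $\beta\cdot v_q=v_q(T)$ for every manipulated $q\in C_0$. If it is not unique, manipulate the rest of the support of $N[C_0]$ and solve again. Output the support of $\beta$.
>
> *Identify direct effects*
>
> 5. Run RESOLVE($N|C_1$).
> 6. Find $\gamma$ supported in $C\cup\{T\}$ such that $\Sigma\gamma=e_T$, and $\gamma\cdot v_q=0$ for every manipulated $q$ whose vector $v_q$ is not orthogonal to $N$. If there is one, manipulate the members of $C_1$ in its support.
> 7. If $e_T$ is not in the span of the observed vectors $v_q$, manipulate all remaining variables. Write $e_T=v_T-\sum_{q\ne T}b_qv_q$, and output the support of $b$.

**Theoretical analysis of the algorithm correctness:** The cost bound for direct effects uses one more condition. The *blanket condition* holds if:

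- the direct effects of $T$ are unconfounded;
- they and their direct causes other than $T$ are candidates; and
- the following vector is nonzero at every direct effect:

$$\gamma^*=\sum_{j:\ r_j(T)\ne0}\frac{r_j(T)}{\sigma_j^2}\,r_j .$$

The sum runs over $T$ and its direct effects. Its denominators are positive, since otherwise some $r_j$ would be a relation involving $T$. The third requirement holds for almost all values of these variances.

**Theorem 1** *RLP uses polynomially many arithmetic operations and has the following properties on every admissible network.*

*(a) It returns exactly the direct causes and direct effects of $T$, with their coefficients.*

*(b) If the network is transitive, the expected cost of finding the direct causes is at most $1+4\Psi(N[C_0])\le1+4\Psi$.*

*(c) If the blanket condition also holds, the total expected cost is at most $1+4\Psi+k$. Here $k$ counts the variables in $C_1$ that are direct effects of $T$ or direct causes of those effects.*

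The proof is in Appendix B.

**Trace of the algorithm:** Let $X_1,X_2,X_3$ be independent, with $X_4=X_1+X_2+X_3$ and $X_5=X_1$. Let $T$ have direct causes $X_2,X_4,X_5$ with generic coefficients. There are seven Markov boundaries, and $\nu=2$.

No candidate responds to $T$. Suppose RESOLVE first draws $X_2$. Among the other candidates only $X_4$ responds, so one recursive call manipulates $X_4$. The other call receives the single relation $X_1-X_5=0$. If it draws $X_5$, it then stops. The experiments on $X_4$ and $X_5$ give their coefficients, and the least-squares equations give the rest. Note that $X_2$ is recognized as a direct cause although it also acts through $X_4$.

**Analysis of the experimental strategy and its efficiency:** An experiment that breaks no relation can still make progress. It may divide the relations between the two recursive calls, which can happen fewer than ν times. Otherwise it confines the search for all of them to its responders. By acyclicity, these make up less than half of the current variables on average.

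## 5. Theoretical Assessment

### 5.1 Lower Bounds

The next theorem shows that RLP is optimal for direct causes up to a constant factor and one experiment. Its proof is in Appendix C.

**Theorem 2** *Fix any $\Sigma$ under which $T$ is not a function of the other variables. Suppose a method errs with probability at most δ on every admissible network with covariance $\Sigma$. Then its expected cost is at least $(1-2\delta)\Psi$ on some such network that is transitive and whose direct causes of $T$ form a Markov boundary.*

*If all Markov boundaries have the same linear span, the conclusion holds even when the error guarantee is required only on networks of this last kind.*

The second statement covers clusters of proportional variables. For the five clusters of Section 2.2, no zero-error method has worst-case expected cost below 20.5, compared with the worst case of 24 for ODLP.

The next theorem shows that the savings require both randomization and transitivity. It also gives a bound for each individual network. Its proof is in Appendix D.

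**Theorem 3** *Fix $\Sigma$ as in Theorem 2, and consider an always-correct method.*

*(a) If it is deterministic, its cost is at least $m$ on some transitive admissible network.*

*(b) Its expected cost is at least $m/2$ on some admissible network, which need not be transitive.*

*(c) On every transitive admissible network, its cost is almost surely at least $\nu_0=\dim N[C_0]$.*

By (1), Theorem 1(b), and part (c), RLP finds the direct causes in each transitive admissible network within a factor $O(1+\log(m/\nu_0))$ of any always-correct method, provided $\nu_0\ge1$. This includes methods designed for that one network.

### 5.2 Nonlinear Mechanisms

For this subsection, consider an acyclic model without hidden common causes. Each non-target variable either has an everywhere positive conditional density on $\mathbb R$ or is an analytic function of its direct causes. Let $C$ be a known set of non-descendants of $T$, and suppose $T=f(X_C)+\varepsilon_T$. Here $f$ is continuously differentiable, and $\varepsilon_T$ is independent noise with mean zero. An experiment reveals its joint distribution and the descendants of the manipulated variable.

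We can write $X_C=g(Z)$, where $Z$ lists the nondeterministic non-descendants of $T$ and $g$ is analytic. Let $L$ be the left kernel of the Jacobian of $g$ at a generic point.

**Theorem 4** *In this model, RESOLVE($L$) can be run knowing only the observational distribution and the experimental results. Its expected cost is at most $4\Psi(L)$. The data then determine the gradient of $f$ on the observational support. Hence they determine every direct cause whose partial derivative does not vanish identically there.*

### 5.3 Nearly Equivalent Variables

Now consider a linear Gaussian network with independent noises in which $T=\beta\cdot X+\varepsilon_T$ has no effects. In this subsection, $X$, $B$, $\Sigma$, and $v_j$ refer to the non-target variables. Assume that $\|I-B\|\le\kappa$ in operator norm. For $\lambda>0$, let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at most λ, and let $\nu_\lambda$ be its rank.

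**Theorem 5** *(a) The set $J=\{j:\|\Pi e_j\|\ge1/(2\kappa)\}$ has at most $4\kappa^2\nu_\lambda$ members, and*

$$\Sigma+\lambda\sum_{j\in J}v_jv_j^\top\ \succeq\ \frac{\lambda}{4\kappa^2}\,I .$$

*(b) Suppose a procedure learns about β only through at most $n$ observational and experimental samples. Suppose that, for every β, it estimates all coefficients to within η with probability at least 0.9. Then its expected cost is at least $\nu_\lambda/2$ for $\lambda=\sigma_T^2/(25\kappa^2\eta^2n)$.*

By part (a), $n$ observations together with $\lceil\lambda n\rceil$ samples from each experiment in $J$ have an expected Gram matrix of at least $n\lambda I/(4\kappa^2)$. Thus, for bounded κ, small eigenvalues play the role of exact relations. Selecting coordinates by their weight in a small eigenspace follows an idea of Kelner et al. (2023). Theorems 4 and 5 are proved in Appendix E.

## 6. Discussion

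In the networks studied here, the cost of multiplicity is set by the relations among the candidates. Each independent relation costs about one experiment, plus the logarithm of the number of variables that it newly ties.

Several limitations remain. First, the matching bounds concern direct causes, and we do not show that the extra term $k$ for direct effects is necessary. Second, Theorem 2 is a worst case over networks with a given distribution. Methods that rely on non-cancellation for their correctness, such as ODLP, can be cheaper on particular networks. Third, for nonlinear mechanisms we prove only the upper bound. Finally, we do not treat feedback or confounded targets, and we have not evaluated RLP on finite samples.

## Appendix A. Analysis of RESOLVE

**Proof of Lemma 1** We use induction on $|S|$. Let $q$, $A$, and $R$ be as in the first call.

Suppose $a$ is nonzero somewhere on $R$. The inductive hypothesis for $L|R$ gives a manipulated $q'\in R$ in the support of $a$ to which no other member of that support in $R$ responds. No member of $A$ responds to $q'$, by transitivity. The variable $q$ does not respond to $q'$, by acyclicity. So $q'$ has the required property.

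If $a$ vanishes on $R$ and $a(q)\ne0$, then $q$ has the property. Otherwise $a\in L[A]$, and the inductive hypothesis applies. ∎

**Lemma 3** *Let $L\ne\{0\}$ have support $S$, and let $A,R\subseteq S$ be disjoint. Then*

$$\Psi(L)\ge\Psi(L[A])+\Psi(L|R).$$

*If $\dim(L|R)=\dim L$, then also*

$$\Psi(L)\ge\Psi(L|R)+\frac{|S|-|R|}{|S|}.$$

**Proof** List $A$ first, in an optimal order for $L[A]$. List $R$ last, in an optimal order for $L|R$. The ears completed within $A$ are those of $L[A]$.

Consider a prefix $(S\setminus R)\cup R'$ with $R'\subseteq R$. The restrictions to $R$ of the vectors of $L$ supported in this prefix form exactly $(L|R)[R']$. Hence each ear of $L|R$ is contained in the ear of $L$ completed at the same position. This proves the first inequality.

If the dimensions are equal, these are all the ears of $L$. Their total length is $|S|$, while the ears of $L|R$ have total length $|R|$. Adding one element to an ear raises its harmonic number by at least $1/|S|$. This proves the second inequality. ∎

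**Proof of Lemma 2** Put $\Phi(L)=\Psi(L)+\dim L-1$ for $L\ne\{0\}$, and $\Phi(\{0\})=0$. Let $s=|S|$ and $d=\dim L$. We claim that, for every pivot $q$,

$$\Phi(L)-\Phi(L[A])-\Phi(L|R)\ \ge\ \frac{s-|R|}{s}.\tag{2}$$

Restriction to $R$ annihilates $L[A]$, so $\dim L[A]+\dim(L|R)\le d$. There are three cases.

1. *$R$ is empty.* Since $q$ is in the support of $L$, we have $\dim L[A]=d-1$. If $d=1$, the left side of (2) is $\Psi(L)\ge1$. If $d>1$, it is at least 1 by Lemma 3 and the drop in dimension.
2. *$R$ is nonempty and $\dim(L|R)<d$.* Then $L|R\ne\{0\}$. The terms "dimension minus one" of the nonzero recursive spaces sum to at most $d-2$. By Lemma 3, the left side is at least 1.
3. *$\dim(L|R)=d$.* Then $L[A]=\{0\}$, and (2) is the second inequality of Lemma 3.

By acyclicity, two distinct variables cannot respond to each other. Hence the average of $|R|$ over $q\in S$ is at most $(s-1)/2$, and the right side of (2) has mean at least $1/2$. By induction on $s$, the expected cost is at most

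$$1+2\,E\bigl[\Phi(L[A])+\Phi(L|R)\bigr]\le2\Phi(L).$$

Finally, $\dim L\le\Psi(L)$. ∎

## Appendix B. Proof of Correctness and Efficiency of RLP

**Proof of Theorem 1** RESOLVE draws each variable at most once, and all other steps are linear algebra. This gives the polynomial bound.

For every unconfounded $j$,

$$\Sigma r_j=\operatorname{Cov}(X,\varepsilon_j)=\sigma_j^2v_j.\tag{3}$$

Column $T$ of the identity $M(I-B)=I$ reads

$$e_T=\sum_j r_j(T)\,v_j=v_T-\sum_{j\ne T}B_{jT}\,v_j.\tag{4}$$

*Direct causes.* Let $\beta^*$ be row $T$ of $B$. By admissibility and acyclicity, it is supported in $C_0$. By (3), the residual $\varepsilon_T=T-\beta^*\cdot X$ is uncorrelated with $C_0$. So $\beta^*$ is a least-squares solution. It satisfies the other equations of step 4 because $r_T\cdot v_q=0$ for $q\ne T$.

The difference $a$ of two solutions lies in $N[C_0]$ and is orthogonal to $v_q$ for every manipulated $q\in C_0$. In a transitive network, Lemma 1 gives $a=0$, so step 4 needs no extra experiments. Lemmas 2 and 3 then give (b).

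In any network, suppose the extra experiments are performed and $a\ne0$. The last variable $q$ of its support in a causal order has been manipulated, and $a\cdot v_q=a(q)\ne0$. This is a contradiction, so the output is always $\beta^*$.

*Direct effects.* The vectors $v_j$ are linearly independent. By (4), step 7 therefore returns column $T$ of $B$. This completes (a).

For (c), equations (3) and (4) give $\Sigma\gamma^*=e_T$. Admissibility and the blanket condition place the support of $\gamma^*$ in $C\cup\{T\}$. If $j$ is $T$ or a direct effect, then (3) shows that $v_j$ is orthogonal to $N$. So any $q$ used in the equations of step 6 differs from all these $j$, and $\gamma^*\cdot v_q=0$. Thus $\gamma^*$ solves step 6.

Suppose another solution differs from it by $a\ne0$. Then $\Sigma a=0$, and $a\in N$ because no relation involves $T$. If $a$ vanishes on $C_1$, apply Lemma 1 to $N[C_0]$. Otherwise apply it to $N|C_1$, noting that by transitivity no member of $C_0$ responds to a member of $C_1$. In both cases, some manipulated $q$ has $a\cdot v_q\ne0$. This contradicts the equations of step 6.

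Hence $\gamma=\gamma^*$. Step 6 manipulates at most $k$ variables, including every direct effect, and step 7 needs no further experiments. By Lemmas 2 and 3, the two runs of RESOLVE together have expected cost at most $4\Psi$. ∎

## Appendix C. Proof of the Main Lower Bound

**Networks with a prescribed distribution.** Fix an ordering of $C$. Let $W_j$ be the linear span of the candidates preceding $j$. Put $D=\{j\in C:X_j\in W_j\}$ and $K=C\setminus D$. Then $K$ is a basis for the span of the candidates.

For $d\in D$, put $u_d=e_d$. For $j\in K$, choose $u_j\in\mathbb R^C$ such that

$$u_j\perp N,\qquad u_j(j)=1,\qquad u_j=0\text{ on the predecessors of }j.\tag{5}$$

These vectors list the values of the linear functionals on the span of the candidates that vanish on $W_j$ and equal 1 at $X_j$. They therefore form a nonempty affine space.

Take any $\beta\in\mathbb R^C$ with $\beta\cdot X=p$, and define

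$$v_j=u_j+(\beta\cdot u_j)\,e_T\quad(j\in C),\qquad v_j=e_j\quad(j\notin C).$$

The matrix $M$ with these columns is unit triangular in an order that puts $T$ last. Set $B=I-M^{-1}$ and $\varepsilon=(I-B)X$. This is a network with covariance $\Sigma$.

Row $T$ of $M^{-1}$ is $e_T-\beta$, so $\varepsilon_T=T-p$. This noise is independent of the non-target variables, and hence of their noises. The network is thus admissible, and the direct causes of $T$ are the support of β. For $j\in K$, the vector $v_j$ does not depend on the choice of β, because $u_j\perp N$.

The *reference network* uses the unique $\beta^0$ supported in $K$. Its support is a Markov boundary. For $d\in D$, let $a_d$ be the relation on $K\cup\{d\}$ with $a_d(d)=1$. A *$d$-alternative* uses $\beta^0+t\,a_d$ for some $t\ne0$.

These two networks have different sets of direct causes, and they differ only in the experiment on $d$. Run a method on both with the same random choices. Unless it manipulates $d$, it gives the same answer, which is wrong for at least one of them. So, if its error is at most δ on both,

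$$\Pr(d\text{ is manipulated in the reference network})\ge1-2\delta.\tag{6}$$

**Transitivity.** Draw the vectors $u_j$ independently from densities on the affine spaces (5). Let each law depend only on $j$ and its set of predecessors. Almost surely, a candidate $l$ responds to $j\in K$ exactly when $X_l\notin W_j$, and $T$ responds exactly when $p\notin W_j$. These sets of responders decrease along the ordering. In the reference network, variables outside $K$ have no responders other than themselves. So this network is almost surely transitive.

**Proof of Theorem 2** Let $E_1,\dots,E_\nu$ be the ears of an ordering that attains Ψ. The relations supported in $E_1\cup\dots\cup E_i$ form a space of dimension $i$. Their restrictions to $E_i$ are therefore multiples of one vector, which has no zero entry.

Now list $E_1,\dots,E_\nu$ in turn, shuffling each uniformly and independently, and put the untied candidates last. By the preceding observation, $D$ consists of the last element of each ear. Run the method on the random reference network for this ordering. We may assume that it never repeats an experiment.

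After each experiment on a candidate, also reveal that candidate's set of predecessors. Given this set, the result $v_q$ carries no further information about the ordering.

Let $n_i$ be the number of members of $E_i$ that come after all its manipulated members. Initially $n_i=|E_i|$. Given the history, these $n_i$ variables are in uniformly random order. Manipulating one of them makes the new value of $n_i$ uniform on $\{0,\dots,n_i-1\}$. Other experiments leave $n_i$ unchanged. Since

$$\frac1n\sum_{y=0}^{n-1}H(y)=H(n)-1,$$

each experiment lowers $\sum_iH(n_i)$ by at most 1 in conditional expectation.

This sum starts at Ψ. By (6), each $n_i$ ends at zero with probability at least $1-2\delta$, so the final sum has mean at most $2\delta\Psi$. The number of experiments is bounded, and summing the expected drops gives an expected cost of at least $(1-2\delta)\Psi$. Some transitive reference network attains this bound.

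For the second statement, suppose all Markov boundaries have the same span. Then every basis contained in $C$ is a Markov boundary. In particular, $\beta^0$ is nonzero throughout $K$, and $p\notin W_j$ for all $j\in K$.

Candidates are nonconstant, so $a_d(b)\ne0$ for some $b\in K$. Choose $t$ to cancel the coefficient of $b$. The direct causes in the $d$-alternative then form the Markov boundary $(K\setminus\{b\})\cup\{d\}$. The alternative is transitive: its only new response is that of $T$ to $d$, and $T$ already responds to every member of $K$. So (6) holds under the weaker guarantee, and the proof is otherwise unchanged. ∎

## Appendix D. Proof of the Remaining Lower Bounds

**Proof of Theorem 3** *(a)* Build the ordering of Appendix C while the method runs. Put the untied candidates first. Whenever a new tied variable is manipulated, place it next and answer as in the reference network, with a generic choice in (5).

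Suppose the method stops with a tied variable $d$ not manipulated. Complete the ordering with $d$ last. Then $d\in D$, which contradicts (6) with $\delta=0$. So the method manipulates all $m$ tied variables on a transitive reference network.

*(b)* Use the shuffled ears of Appendix C with a different solution of (5). For untied $j$, take $u_j=e_j$. For a non-final member $j$ of $E_i$, let $u_j$ be supported on $j$, its successor in $E_i$, and the first members of later ears.

To see that this is possible, take a basis of $N$ whose $l$th vector is supported in $E_1\cup\dots\cup E_l$ and is nonzero throughout $E_l$. Orthogonality to the first $i-1$ vectors is automatic. The entry at the successor achieves it for vector $i$. The entries at the first members of later ears achieve it for the later vectors in turn.

Reveal the first member of every ear in advance. An experiment on a tied variable then reveals only its successor, or that it is last.

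Consider an ear of length $\ell\ge2$. After $t\le\ell-2$ experiments in it have missed the last member, the known successors form $\ell-t$ fragments. All fragments except the first are in uniformly random order. The next experiment in the ear therefore finds the last member with probability at most $1/(\ell-t-1)$. It follows that more than $t$ experiments are needed with probability at least $1-t/(\ell-1)$. Summing over $t$ gives a mean of at least $\ell/2$.

By (6), the last member of every ear must be manipulated, so the bound $\ell/2$ also holds for $\ell=1$. Summing over the ears gives $m/2$.

*(c)* By transitivity, $M$ preserves the coordinate subspace of the responders of $T$. So does $M^{-1}$, and hence $C_0$ contains no descendant of $T$.

Suppose that, with positive probability, the set of manipulated variables is some $J$ with $|J|<\nu_0$. Choose a nonzero $a\in N[C_0]$ orthogonal to $v_q$ for all $q\in J$. Add $t\,a\cdot X$ to the equation of $T$, choosing $t$ to create or cancel a coefficient. The new network is acyclic and admissible. It has the same $\Sigma$ and the same $v_q$ for $q\in J$, but different direct causes. The method therefore errs on it with positive probability. ∎

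## Appendix E. Proofs of the Extensions

**Proof of Theorem 4** By analyticity, every set $S$ of rows of the Jacobian has a constant rank outside a null set. This rank is the smallest dimension of a countable union of submanifolds that carries the law of $X_S$. It is therefore determined by the observational distribution.

Every space in the recursion has the form $L[U]|S$ with $S\subseteq U$. A coordinate $j\in S$ is in its support exactly when deleting row $j$ leaves the rank of $U$ unchanged. So the recursion and $\Psi(L)$ depend only on these ranks and on the descendant sets. The proofs in Appendix A apply with "responds to" read as "is a descendant of". This gives the cost bound.

Suppose two continuously differentiable functions both equal $E[T\mid X_C]$ almost surely in the observational distribution and in every experiment performed. Their difference vanishes on all the corresponding supports. For generic $z$, its gradient $a$ at $g(z)$ therefore lies in the left kernel of the Jacobian.

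If $a\ne0$, Lemma 1 gives a manipulated $q$ in the support of $a$ that has no other descendant there. Vary the value of $q$ while holding the other nondeterministic variables fixed. This traces a smooth curve through $g(z)$ inside the support of the experiment on $q$. Its velocity is 1 at $q$ and 0 at all non-descendants of $q$. Differentiating along it gives $a(q)=0$, a contradiction.

So the two gradients agree at generic points, and by continuity on the whole observational support. ∎

**Proof of Theorem 5** Let $\Omega$ be the diagonal matrix of noise variances.

*(a)* The size bound follows from $\sum_j\|\Pi e_j\|^2=\nu_\lambda$. Suppose $\sigma_j^2\le\lambda/4$. Then

$$\lambda\|(I-\Pi)r_j\|^2\le r_j^\top\Sigma r_j=\sigma_j^2,$$

so $\|(I-\Pi)r_j\|\le1/2$. It follows that $1=r_j(j)\le\frac12+\kappa\|\Pi e_j\|$, and hence $j\in J$.

Every diagonal entry of $\Omega+\lambda\sum_{j\in J}e_je_j^\top$ is therefore at least $\lambda/4$. Multiply on the left by $M$ and on the right by $M^\top$. The claim follows because $MM^\top\succeq I/\kappa^2$.

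*(b)* We have $\Omega=(I-B)\Sigma(I-B)^\top$. The vectors $x$ for which $(I-B)^\top x$ lies in the range of $\Pi$ form a space of dimension $\nu_\lambda$. On this space, $x^\top\Omega x\le\kappa^2\lambda\|x\|^2$. By the Courant–Fischer theorem, at least $\nu_\lambda$ variables have $\sigma_j^2\le\kappa^2\lambda$.

Fix such a $j$, and compare β with $\beta+3\eta r_j$. In any sample that does not manipulate $j$, the conditional mean of $T$ changes by $3\eta\varepsilon_j$. Such a sample contributes Kullback–Leibler divergence $9\eta^2\sigma_j^2/(2\sigma_T^2)$.

Stop the procedure just before it first manipulates $j$. By the chain rule and Pinsker's inequality, the laws of the two stopped histories have total variation distance at most $3\eta\sigma_j\sqrt n/(2\sigma_T)\le0.3$.

Consider the event that the procedure never manipulates $j$ and returns an estimate within η of β. The two coefficient vectors differ by $3\eta$ at $j$, so this event has probability at most 0.1 under the alternative. It thus has probability at most 0.4 under β. Hence $j$ is manipulated with probability at least 0.5 under β. Summing over $j$ completes the proof. ∎

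## References

D. Choo, K. Shiragur, and A. Bhattacharyya. Verification and search algorithms for causal DAGs. In *Advances in Neural Information Processing Systems*, 2022.

C. R. Coullard and L. Hellerstein. Independence and port oracles for matroids, with an application to computational learning theory. *Combinatorica*, 16:189–208, 1996.

F. Eberhardt, C. Glymour, and R. Scheines. On the number of experiments sufficient and in the worst case necessary to identify all causal relations among N variables. In *Uncertainty in Artificial Intelligence*, 2005.

C. A. R. Hoare. Algorithm 65: Find. *Communications of the ACM*, 4(7):321–322, 1961.

H. Hu, Z. Li, and A. Vetta. Randomized experimental design for causal graph discovery. In *Advances in Neural Information Processing Systems*, 2014.

A. Hyttinen, F. Eberhardt, and P. O. Hoyer. Learning linear cyclic causal models with latent variables. *Journal of Machine Learning Research*, 13:3387–3439, 2012.

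J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Feature adaptation for sparse linear regression. In *Advances in Neural Information Processing Systems*, 2023.

M. Konobeev, J. Etesami, and N. Kiyavash. Causal bandits without graph learning. arXiv:2301.11401, 2023.

J. Lemeire. *Learning Causal Models of Multivariate Systems and the Value of it for the Performance Modeling of Computer Programs*. PhD thesis, Vrije Universiteit Brussel, 2007.

L. Li, H. Dai, H. Al Ghothani, B. Huang, J. Zhang, S. Harel, I. Bentwich, G. Chen, and K. Zhang. On causal discovery in the presence of deterministic relations. In *Advances in Neural Information Processing Systems*, 2024.

B. Mazaheri, J. Zhang, and C. Uhler. Relaxing faithfulness with intervention-only causal discovery. arXiv:2607.11816, 2026.

J. Oxley. *Matroid Theory*. Oxford University Press, second edition, 2011.

A. Statnikov, N. I. Lytkin, J. Lemeire, and C. F. Aliferis. Algorithms for discovery of multiple Markov boundaries. *Journal of Machine Learning Research*, 14:499–566, 2013.

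A. Statnikov, S. Ma, M. Henaff, N. Lytkin, E. Efstathiadis, E. R. Peskin, and C. F. Aliferis. Ultra-scalable and efficient methods for hybrid observational and experimental local causal pathway discovery. *Journal of Machine Learning Research*, 16:3219–3267, 2015.

A. C. Yao. Probabilistic computations: Toward a unified measure of complexity. In *Symposium on Foundations of Computer Science*, 1977.
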